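\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Fbar}{\overline F}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\icx}{\le_{n\text{-}\mathrm{icx}}}
\newcommand{\je}{j_{\mathrm e}}
\newcommand{\jo}{j_{\mathrm o}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Separation Theorems for Higher-Degree Stochastic Dominance: The Number of Steps on the Line and on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a comparison in the $n$-increasing convex order, the loss version of $n$-th degree stochastic dominance, splits into steps in the $k$-convex orders, $k\le n$. For real-valued variables with finite $(n-1)$-th moments, $X$ is smaller than $Y$ in this order if and only if, for every $\varepsilon>0$, three steps of degrees $2$, $n$ and $1$ lead from $X$ to $Y+\varepsilon$. Under a support condition, which holds when both variables are unbounded below, three steps of suitable degrees lead exactly to $Y$. Every finite chain can be shortened to five steps. For $n\ge4$ we find all sequences of degrees that separate every ordered pair with positive densities on the line.

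The answer changes if all variables must stay in $[0,1]$. For each pair ordered relative to this interval, the least Wasserstein distance from $Y$ attainable in $N$ steps has exact order $N^{-1/J}$. Here $J$ is the largest $k\le n-2$ such that the $k$-th moments differ and the $(k+1)$-th moments agree. If there is no such $k$, the distance is exponentially small.
\medskip

\noindent\textbf{MSC2020 subject classification}: 60E15, 91B05

\noindent\textbf{Keywords}: Stochastic dominance; Higher-degree convex order; Separation theorem; Reference interval; Integrated survival function
\end{abstract}

\section{Introduction}

Two families of orders are used to compare risks beyond the second degree. The $n$-increasing convex order $\icx$ is $n$-th degree stochastic dominance written for losses. The $k$-convex order $\le_k$ also fixes the first $k-1$ moments, and so describes a change in risk of pure degree $k$ \citep{Eke80,DLS98}. A separation theorem expresses a comparison of the first kind as a chain of comparisons of the second kind. The difficulty is that every member of the chain has to be a probability distribution.

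For $n=2$, one step in the usual stochastic order $\le_1$ and one in the convex order $\le_2$ suffice, in either order \citep{Mak94,Mul96}. For $n=3$ and equal means, \citet{DLM14} obtained a chain $X\le_2Z\le_3Y$ for nonnegative variables. \citet{SGZH26} proved this on the real line and showed that the two steps cannot be exchanged. In the first version of their paper, they also pointed out gaps in the argument of \citet{DLM14} for $n\ge4$. They conjectured that if $X\icx Y$ and the first $m\ge1$ moments agree, then steps of degrees $m+1,m+2,\ldots,n$ lead from $X$ to $Y$.

We address the question behind this conjecture: how many steps are needed, of which degrees, and in which order? On the real line the number does not grow with $n$. For all $X,Y$ with finite $(n-1)$-th moments, $X\icx Y$ holds if and only if, for every $\varepsilon>0$, there are $Z_1,Z_2$ with
\begin{equation}\label{eq-intro}
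 X\le_2Z_1\le_nZ_2\le_1Y+\varepsilon .
\end{equation}
This follows from an exact statement, Theorem \ref{th-three}. Suppose that the moments first differ at order $j<n$. Under a support condition, three steps lead from $X$ to $Y$: first the even one of the degrees $j,j+1$, then $n$, then the odd one. For $n\ge4$, Theorem \ref{th-types} shows that every sequence of degrees that works for all such pairs with positive densities contains this pattern. The conjectured chain fails for all $n\ge4$ and $m\le n-2$.

The construction places small masses far to the left. In decision theory, however, outcomes are often confined to a fixed interval, and the dominance relation depends on that interval when $n\ge4$ \citep{Jea80,WW25}. Theorem \ref{th-rate} shows how fast chains inside $[0,1]$ can approach $Y$, for every pair ordered relative to $[0,1]$. The rate is either at least exponential, or exactly $N^{-1/J}$ for an integer $J\in\{1,\ldots,n-3\}$. Which case occurs depends only on which moments of $X$ and $Y$ agree.

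Our tools are classical: B-splines \citep{CS66}, moment spaces \citep{KS66}, and the Budan--Fourier count of zeros for splines \citep{BS76}. The use of integrated survival functions and their left asymptotes to build intermediate variables follows \citet{Mul96} and \citet{SGZH26}.

Section \ref{sect-2} fixes notation and gives two lemmas. Section \ref{sect-3} treats the real line, and Section \ref{sect-4} a bounded interval. Section \ref{sect-5} lists what remains open.

Monotonicity is meant in the weak sense. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\lambda_I$ is Lebesgue measure on $I$.

\section{Preliminaries}\label{sect-2}

\subsection{Integrated survival functions of signed measures}

Fix $n\ge2$. Let $L^{n-1}$ be the set of random variables with finite $(n-1)$-th moment on an atomless probability space. Let $\M$ be the set of finite signed measures $\xi$ on $\R$ with $\int|x|^{n-1}\dd|\xi|<\infty$. Put $m_k(\xi)=\int x^k\dd\xi$ and
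\[
 \xi^{[k]}(t)=\frac1{(k-1)!}\int_{(t,\infty)}(x-t)^{k-1}\,\xi(\mathrm dx),\qquad 1\le k\le n.
\]
When $\xi$ is the law of $X$, this is the $k$-th integrated survival function $\Fbar_X^{[k]}$. We have
\begin{align}
 (k-1)!\,\xi^{[k]}(t)&=\int(x-t)^{k-1}\,\xi(\mathrm dx)+(-1)^k\int_{(-\infty,t]}(t-x)^{k-1}\,\xi(\mathrm dx),\label{eq-left}\\
 \xi^{[l]}(t)&=\int_t^\infty\frac{(u-t)^{l-k-1}}{(l-k-1)!}\,\xi^{[k]}(u)\dd u,\qquad k<l\le n.\label{eq-up}
\end{align}
For $i\le n-2$, the $i$-th derivative of $\xi^{[n]}$ is $(-1)^i\xi^{[n-i]}$. The last of these derivatives is Lipschitz.

We call $\xi\in\M$ a \emph{$k$-step} if $m_0(\xi)=\cdots=m_{k-1}(\xi)=0$ and $\xi^{[k]}\ge0$. For a $k$-step, Taylor's formula and \eqref{eq-left} give
\begin{equation}\label{eq-peano}
 \int f\dd\xi=\int f^{(k)}(t)\,\xi^{[k]}(t)\dd t
\end{equation}
for polynomials $f$ of degree less than $n$. If $\xi$ has bounded support, this holds whenever $f^{(k-1)}$ is locally Lipschitz. In particular, a nonzero $k$-step with $k<n$ has $m_k(\xi)>0$.

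For $x_0<\cdots<x_k$, the divided difference
\[
 [x_0,\ldots,x_k]=\sum_{i=0}^k\frac{\delta_{x_i}}{\prod_{l\ne i}(x_i-x_l)}
\]
is a $k$-step with $k$-th moment $1$. Its weights alternate in sign, and the last is positive. The function $k!\,[x_0,\ldots,x_k]^{[k]}$ is a probability density on $[x_0,x_k]$, positive in the interior \citep{CS66}.

\subsection{Higher-degree orders and chains}

Throughout, $\mu$ and $\nu$ are the laws of $X$ and $Y$, and
\[
 \sigma=\nu-\mu,\qquad D=\sigma^{[n]}=\Fbar_Y^{[n]}-\Fbar_X^{[n]}.
\]

\begin{definition}
Let $X,Y\in L^{n-1}$. We write $X\icx Y$ if $D\ge0$ on $\R$, and $X\le_kY$ if $\sigma$ is a $k$-step. A \emph{chain of type} $(k_1,\ldots,k_N)\in\{1,\ldots,n\}^N$ from $X$ to $Y$ is a sequence
\[
 X=Z_0\le_{k_1}Z_1\le_{k_2}\cdots\le_{k_N}Z_N=Y
\]
in $L^{n-1}$. Zero steps are allowed.
\end{definition}

We use the same symbols for laws. By \eqref{eq-up}, the existence of a chain implies $X\icx Y$, and each of its steps $\xi$ satisfies $0\le\xi^{[n]}\le D$. It also follows that
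\begin{equation}\label{eq-frozen}
 \text{if $D(t)=0$, every step of degree less than $n$ vanishes on $(t,\infty)$.}
\end{equation}

Suppose that $X\icx Y$ but not $X\le_nY$. The \emph{index} of the pair is the least $j\in\{1,\ldots,n-1\}$ with $m_j(\sigma)\ne0$. By \eqref{eq-left},
\begin{equation}\label{eq-asym}
 D(t)\sim\frac{m_j(\sigma)}{j!\,(n-1-j)!}\,|t|^{n-1-j},\qquad t\to-\infty.
\end{equation}
Thus $m_j(\sigma)>0$, as shown by \citet{Fis80} and \citet{OBr84}. We write $\je$ and $\jo$ for the even and the odd member of $\{j,j+1\}$, and put
\[
 \tau=\inf\{t:D(t)=0\}\in(-\infty,\infty].
\]
If $\tau=\infty$, then $(-\infty,\tau]$ means $\R$.

For a law $\alpha$, let $\#(\alpha;I)$ be the number of points carrying its restriction to $I$. It is $\infty$ if no finite set does so. The following lemma is a standard moment space argument.

\begin{lemma}\label{le-support}
Let $k\ge1$ and $t\in(-\infty,\infty]$. Let $\alpha,\beta$ be laws with finite $k$-th moments that coincide on $(t,\infty)$. If their moments of order less than $k$ agree and $m_k(\alpha)<m_k(\beta)$, then
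\[
 \#(\alpha;(-\infty,t))\ge k/2,\qquad \#(\beta;(-\infty,t])>k/2.
\]
\end{lemma}

\begin{proof}
By the Vandermonde determinant, the nonzero measure $\beta-\alpha$ is not carried by $k$ or fewer points.

Suppose that $\beta$ has $r\le k/2$ points in $(-\infty,t]$. Let $q$ be the monic polynomial of degree $2r$ with double zeros at them. Then $\int q\dd(\beta-\alpha)=-\int_{(-\infty,t]}q\dd\alpha\le0$, which is impossible if $2r=k$. If $2r<k$, the integral vanishes, so $\beta-\alpha$ is carried by $r$ points. This too is impossible.

Suppose that $\alpha$ has $r<k/2$ points in $(-\infty,t)$, and define $q$ from these points. If $t=\infty$, then $\int q\dd\beta=0$ and we conclude as before. Otherwise $\int(x-t)q\dd(\beta-\alpha)=\int_{(-\infty,t)}(x-t)q\dd\beta\le0$. This is impossible if $2r+1=k$. If $2r+1<k$, it confines $\beta-\alpha$ to $r+1\le k$ points.
\end{proof}

The next lemma supplies our examples.

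\begin{lemma}\label{le-real}
Let $Q(t)=P(t)+\sum_ia_i(t-x_i)_+^{n-1}$ be nonnegative on $(-\infty,1]$. Here $P\ne0$ is a polynomial of degree $d\le n-2$, the sum is finite, $a_i\ne0$, and the $x_i<0$ are distinct. Then there is a pair $X\icx Y$ of index $n-1-d$ such that $D$ is a positive multiple of $Q$ on $(-\infty,1/2]$. Outside $[1/2,1]$, $Y$ charges only the $x_i$ with $(-1)^na_i>0$, and $X$ only the other $x_i$.
\end{lemma}

\begin{proof}
Take a smooth $\chi\ge0$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. The distributional derivative $\xi=(-1)^n(\chi Q)^{(n)}$ is a measure with bounded support, and $\xi^{[n]}=\chi Q$. By \eqref{eq-left}, its first nonzero moment has order $n-1-d\ge1$. Let $\mu$ and $\nu$ be its normalized negative and positive parts.
\end{proof}

\section{Separation theorems on the real line}\label{sect-3}

\begin{theorem}\label{th-three}
Let $n\ge2$, and let $X,Y\in L^{n-1}$ satisfy $X\icx Y$ with index $j$. Assume that
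\begin{equation}\label{eq-supp}
 \#(\mu;(-\infty,\tau))\ge j/2,\qquad \#(\nu;(-\infty,\tau])>j/2,
\end{equation}
which is the case if $X$ and $Y$ are unbounded below. Then there are $Z_1,Z_2\in L^{n-1}$ such that
\[
 X\le_{\je}Z_1\le_nZ_2\le_{\jo}Y.
\]
If $X$ and $Y$ are bounded, $Z_1$ and $Z_2$ can be taken bounded.
\end{theorem}

We remove the moment differences one at a time, using masses far to the left. All corrections of even degree are then merged into one step, and all those of odd degree into another. For $1\le k\le n-1$, let $\M_k$ be the set of $\xi\in\M$ such that
\[
 m_0(\xi)=\cdots=m_{k-1}(\xi)=0<m_k(\xi),\qquad \xi^{[n]}\ge0,\qquad \xi^{[n]}>0\ \text{on }(-\infty,1].
\]
Let $\M_n$ be the set of $n$-steps.

\begin{lemma}\label{le-remove}
Let $k<n$, $\xi\in\M_k$ and $\eta>0$. There is a $k$-step $\gamma$ carried by $(-\infty,1]$ such that
\[
 \xi-\gamma\in\M_{k+1},\qquad (-1)^k\gamma\ge0\ \text{on }(-\infty,0),\qquad |\gamma|\le\eta\lambda_{[0,1]}\ \text{on }[0,1].
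\]
If $\xi$ has bounded support, so has $\gamma$.
\end{lemma}

\begin{proof}
Let $U_1<\cdots<U_k$ be independent and uniform on $k$ disjoint closed subintervals of $[0,1]$. For $x\le-1$, consider the $k$-step
\[
 \gamma_x=\E\,[x,U_1,\ldots,U_k].
\]
It consists of an atom $(-1)^kw(x)$ at $x$, where $|2x|^{-k}\le w(x)\le|x|^{-k}$, and a density of size $O(1/|x|)$ on $[0,1]$.

Let $T_x\le1$ have density $k!\,\gamma_x^{[k]}$. This density is $O(1/|x|)$ on $[0,1]$, and by \eqref{eq-left} it equals $kw(x)(t-x)^{k-1}\le k/|x|$ on $[x,0)$. Hence $T_x\to-\infty$ in probability as $x\to-\infty$. Put $a=m_k(\xi)$ and $d=n-1-k$. By \eqref{eq-up},
\[
 k!\,d!\,\gamma_x^{[n]}(t)=\E\big[(T_x-t)^d\,\mathbf 1_{\{T_x>t\}}\big].
\]

\emph{Case 1}. Suppose $d\ge1$, and take $\gamma=a\gamma_x$. By \eqref{eq-left}, there is $K>0$ such that
\[
 k!\,d!\,\xi^{[n]}(t)\ge a(1-t)^{d-1}(1-t-K),\qquad t\le0.
\]
For $t\le-K$ we also have
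\begin{align*}
 k!\,d!\,\gamma^{[n]}(t)&\le a(1-t)^{d-1}\,\E(T_x-t)_+\\
 &\le a(1-t)^{d-1}\big(1-t-\E\min\{1-T_x,1+K\}\big).
\end{align*}
The last expectation tends to $1+K$ as $x\to-\infty$. On $[-K,1]$, $\gamma^{[n]}$ tends to zero uniformly. Thus $\gamma^{[n]}<\xi^{[n]}$ on $(-\infty,1]$ when $|x|$ is large. Finally, $m_{k+1}(\gamma)=(k+1)a\,\E T_x\to-\infty$ by \eqref{eq-peano}. So all requirements hold for large $|x|$.

\emph{Case 2}. Suppose $d=0$. For $K\ge1$ put
\[
 \gamma'=\int_{(-\infty,-K]}\frac{\gamma_y}{w(y)}\,|\xi|(\mathrm dy),\qquad a'=m_k(\gamma'),\qquad \gamma=\gamma'+(a-a')\gamma_x.
\]
Since $1/w(y)\le|2y|^{n-1}$, we have $a'\to0$ as $K\to\infty$. For $a'<a$, $\gamma$ is a $k$-step, and all moments of $\xi-\gamma$ of order less than $n$ vanish. On $(-\infty,-K]$,
\[
 (-1)^n(\xi-\gamma)\ge(-1)^n\xi+|\xi|\ge0,
\]
so $(\xi-\gamma)^{[n]}\ge0$ there by \eqref{eq-left}. On $[-K,1]$ we have $k!\,\gamma^{[n]}\le a'+a\P(T_x>-K)$, whereas $\inf_{t\le1}\xi^{[n]}(t)>0$. The density of $\gamma$ on $[0,1]$ is $O(a'+1/|x|)$. It remains to take $K$ large and then $|x|$ large.
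\end{proof}

\begin{proof}[Proof of Theorem \ref{th-three}]
Put $r=\je/2$ and $r'=(\jo+1)/2$. By \eqref{eq-supp}, there are disjoint compact intervals $I_1<\cdots<I_r$ in $(-\infty,\tau)$ of positive $\mu$-mass, and $I_1'<\cdots<I_{r'}'$ in $(-\infty,\tau]$ of positive $\nu$-mass. We take the latter inside $(-\infty,\tau)$ if possible. In the exceptional case, $\nu$ has finitely many points below $\tau$, and we take $I'_{r'}=\{\tau\}$. After a translation, all these intervals lie in $(1,\infty)$.

Let $U$ be uniform on $[-1,1]$. Independently, let $X_i$ have law $\mu(\cdot\mid I_i)$ and $Y_i$ have law $\nu(\cdot\mid I_i')$. Define
\begin{align*}
 A_0&=\kappa\,\E\,[U,X_1,u_1,X_2,\ldots,X_r,u_r],\\
 B_0&=\kappa\,\E\,[U,Y_1,u_1',Y_2,\ldots,u'_{r'-1},Y_{r'}].
\end{align*}
Here $\kappa>0$, the fixed points $u_i,u_i'$ lie strictly between consecutive intervals, and $\max I_r<u_r<\tau$. Then $A_0$ is a $\je$-step and $B_0$ is a $\jo$-step. The negative weights of $A_0$ sit at the $X_i$, and the positive weights of $B_0$ at the $Y_i$. All weights of these divided differences are bounded and bounded away from zero. So, for small $\kappa$, there is $c_0>0$ with
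\begin{equation}\label{eq-room}
 \mu+A_0\ge c_0\lambda_{[0,1]},\quad \nu-B_0\ge c_0\lambda_{[0,1]},\quad A_0^{[\je]},B_0^{[\jo]}\ge c_0\ \text{on }[0,1].
\end{equation}

We claim that also $(A_0+B_0)^{[n]}\le D/2$ for small $\kappa$. Near $-\infty$ the left side is a polynomial of degree at most $n-1-j$, so \eqref{eq-asym} applies. On compact subsets of $(-\infty,\tau)$, $D$ is bounded away from zero. Outside the exceptional case, the left side vanishes beyond some point less than $\tau$, and the claim follows.

In the exceptional case, the left side vanishes on $[\tau,\infty)$ and is $O(\kappa(\tau-t)^{n-1})$ as $t\uparrow\tau$. Since $\nu$ has no mass just below $\tau$, there we have
\[
 D(t)=P(t)-\frac1{(n-1)!}\int_{(t,\tau)}(x-t)^{n-1}\mu(\mathrm dx)=P(t)-o\big((\tau-t)^{n-1}\big),
\]
where $P$ is a polynomial of degree less than $n$ with $P\ge D>0$. Hence $D(t)\ge c(\tau-t)^{n-1}$ just below $\tau$, which proves the claim.

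Consequently $\sigma-A_0-B_0\in\M_j$. Apply Lemma \ref{le-remove} with $\eta=c_0/n$, successively for $k=j,\ldots,n-1$. Call the resulting steps $\gamma_k$, and put
\[
 A=A_0+\sum_{k\ \mathrm{even}}\gamma_k,\qquad B=B_0+\sum_{k\ \mathrm{odd}}\gamma_k.
\]
Then $\sigma-A-B$ is an $n$-step. By \eqref{eq-room}, $\mu+A$ and $\nu-B$ are probability measures.

Let $l\in\{\je,\jo\}$ have the parity of $k$. Then $l\le k$, so the moments of $\gamma_k$ of order less than $l$ vanish. By \eqref{eq-left}, $\gamma_k^{[l]}\ge0$ on $(-\infty,0)$. Also $|\gamma_k^{[l]}|\le\eta$ on $[0,1]$, and $\gamma_k^{[l]}=0$ on $(1,\infty)$. By \eqref{eq-room}, $A$ is therefore a $\je$-step and $B$ is a $\jo$-step. Take $Z_1$ and $Z_2$ with laws $\mu+A$ and $\nu-B$.
\end{proof}

The next two consequences need no support condition.

\begin{corollary}\label{co-eps}
Let $n\ge2$ and $X,Y\in L^{n-1}$. Then $X\icx Y$ if and only if, for every $\varepsilon>0$, there are $Z_1,Z_2\in L^{n-1}$ satisfying \eqref{eq-intro}. They can be taken bounded if $X$ and $Y$ are.
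\end{corollary}

\begin{proof}
For sufficiency let $\varepsilon\to0$. Conversely, $X\icx Y$ implies $\E X\le\E Y$ and $X\le b$ a.s., where $b=\operatorname{ess\,sup}Y\le\infty$. The pair $(X,Y+\varepsilon)$ has index $1$. It has $\tau=b+\varepsilon$, because $\Fbar_Y^{[n]}(t-\varepsilon)>\Fbar_Y^{[n]}(t)$ for $t<b+\varepsilon$. So \eqref{eq-supp} holds.
\end{proof}

For example, let $\varrho$ be a functional on bounded variables such that $\varrho(Y+\varepsilon)\to\varrho(Y)$ as $\varepsilon\downarrow0$. If $\varrho$ is increasing for $\le_1$, $\le_2$ and $\le_n$, then it is increasing for $\icx$, and hence for every $\le_k$ with $k\le n$. For $n=4$, this says that monotonicity, risk aversion and temperance imply prudence, without any assumption of expected utility. A related implication within expected utility is due to \citet{Men14}.

\begin{corollary}\label{co-five}
If some chain leads from $X$ to $Y$, then a chain of at most five steps does. Its type can be taken to be $(n,\je,n,\jo,n)$, unless $X\le_nY$.
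\end{corollary}

\begin{proof}
Delete the zero steps. If only degree $n$ remains, then $X\le_nY$. Otherwise the least remaining degree is the index $j$. Let $U$ be the start of the first step of degree less than $n$, and $V$ the end of the last such step. Then $X\le_nU\icx V\le_nY$, and $(U,V)$ has index $j$. By \eqref{eq-frozen} and Lemma \ref{le-support}, applied to these two steps, the pair $(U,V)$ satisfies \eqref{eq-supp}.
\end{proof}

The shift in Corollary \ref{co-eps} cannot be omitted, however many steps are allowed.

\begin{example}\label{ex-none}
Let $n=4$, $\mu=\frac{11}{20}\delta_0+\frac9{20}\delta_{2/3}$ and $\nu=\frac9{10}\delta_{1/3}+\frac1{10}\delta_1$. Then $m_1(\sigma)=1/10$, $m_2(\sigma)=m_3(\sigma)=0$, and
\[
 120\,D(t)=\begin{cases}6t^2-11t_+^3,&t\le1/3,\\ 2(1-t)_+^3-9(2/3-t)_+^3,&t>1/3.\end{cases}
\]
Thus $D\ge0=D(0)$. Consider a step, in a chain from $X$ to $Y$, that starts at a nonnegative variable. If its degree is less than $4$, it is zero by \eqref{eq-frozen} and Lemma \ref{le-support}. If its degree is $4$, it ends at a nonnegative variable, by \eqref{eq-left} with $t=0$. The mean can therefore never change, so no chain exists.
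\end{example}

We now show that the pattern in Theorem \ref{th-three} is the only one.

\begin{theorem}\label{th-types}
Let $n\ge4$, $1\le j\le n-1$ and $\mathbf k=(k_1,\ldots,k_N)\in\{1,\ldots,n\}^N$. The following are equivalent.
\begin{itemize}
\item[\rm(1)] Every pair $X\icx Y$ in $L^{n-1}$ of index $j$, with smooth and everywhere positive densities, is joined by a chain of type $\mathbf k$.
\item[\rm(2)] There are $p\le q\le r$ with $(k_p,k_q,k_r)=(\je,n,\jo)$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{th-three} gives (2)$\Rightarrow$(1). Suppose that (1) holds and (2) fails. Cut $\mathbf k$ just before its first entry $\je$, and again just before the first entry $n$ at or after that position. A cut that does not exist is placed at the end. This gives three blocks, possibly empty. The first contains no $\je$, the middle one no $n$, and the last no $\jo$. We call the first block \emph{rigid} if $j$ is odd, and the last block rigid if $j$ is even. The rigid block contains no $j+1$, and the other outer block contains no $j$.

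Put $d=n-1-j$. Let $X,Y$ be given by Lemma \ref{le-real} with
\[
 Q(t)=\begin{cases}
 2^{n-2}\big(1+(t+1)_+^{n-1}\big)-(t+2)_+^{n-1},&d=0,\\
 (t+1)_+^{n-1}-1-(n-1)t,&d=1,\\
 t^d,&d\ge2\text{ even},\\
 t^{d-1}(1-t),&d\ge3\text{ odd}.
 \end{cases}
\]
In each case $Q\ge0=Q(0)$ on $(-\infty,1]$. For $d=0$, note that $Q'(t)$ has the sign of $(2t+2)_+-(t+2)_+$.

Let $\zeta$ be an independent standard normal variable. By (1), a chain of type $\mathbf k$ joins $X_i=X+\zeta/i$ to $Y_i=Y+\zeta/i$. Its steps of degree less than $j$ are zero, and we delete them. Let $U_i$ and $V_i$ be its members at the two cuts.

Every member $Z$ satisfies $\Fbar_Z^{[n]}\le\Fbar_{Y_i}^{[n]}$ and $\E X_i^j\le\E Z^j\le\E Y_i^j$. Hence the variables $Z_+^{n-1}$ are uniformly integrable, and $\E|Z|^j$ is bounded. Along a subsequence, each member converges in law. Its moments of order less than $j$ and its functions $\Fbar^{[k]}$, $2\le k\le n$, converge as well. Let $U,V$ be the limits of $U_i,V_i$, with laws $\alpha,\beta$. The middle block gives $\Fbar_U^{[n-1]}\le\Fbar_V^{[n-1]}$, while $D(0)=0$ gives $\Fbar_U^{[n]}(0)=\Fbar_V^{[n]}(0)$. So $\alpha=\beta$ on $(0,\infty)$.

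We claim that
\begin{equation}\label{eq-claim}
\begin{aligned}
 &\E U^j=\E X^j\ \text{ and }\ \#(\alpha;(-\infty,0))<j/2 &&\text{if $j$ is odd},\\
 &\E V^j=\E Y^j\ \text{ and }\ \#(\beta;(-\infty,0])\le j/2 &&\text{if $j$ is even}.
\end{aligned}
\end{equation}
The other outer block preserves the $j$-th moment. Fatou's lemma, applied to the negative parts, gives $\E V^j\ge\E Y^j$ for odd $j$ and $\E U^j\le\E X^j$ for even $j$. So \eqref{eq-claim} implies $\E U^j<\E V^j$ and contradicts Lemma \ref{le-support}. It remains to prove \eqref{eq-claim}.

\emph{Case 1}. Suppose $d\ge2$, so that $X,Y>0$. Each limit member $Z$ satisfies $0\le\Fbar_Z^{[n]}-\Fbar_X^{[n]}\le D=O(|t|^{d-1})$ near $0$. Differentiating $d-2$ times at $0$ gives
\[
 \E Z_+^{j+2}=\E X^{j+2}=\E Y^{j+2}.
\]
By \eqref{eq-peano}, no step of the rigid block decreases the $(j+2)$-th moment. Let $W_i=U_i$ for odd $j$, and $W_i=V_i$ for even $j$. By the last display, the total increase of this moment along the rigid block is $-\E(W_i)_-^{j+2}+o(1)$. Hence both this increase and $\E(W_i)_-^{j+2}$ tend to zero.

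For each $j$-step $\xi$ of the block, it follows that $\int t^2\xi^{[j]}(t)\dd t\to0$. The functions $\xi^{[j]}$ are uniformly bounded on $[-1,1]$, so $m_j(\xi)=j!\int\xi^{[j]}\to0$. Moreover, the limit of $W_i$ is nonnegative and its $j$-th moment is $\lim\E W_i^j$. This proves \eqref{eq-claim}.

\emph{Case 2}. Suppose $d\le1$, so that $j\ge2$. The rigid block contains only the degree $j$ if $d=0$, and only $j$ and $n=j+2$ if $d=1$. For a $k$-step $\xi$, repeated integration of \eqref{eq-left} gives $(-1)^k\int(t-x)_+^{n-1}\xi(\mathrm dx)\ge0$. Along the block, $\E(t-Z)_+^{n-1}$ is therefore bounded by its value at $X_i$ for odd $j$, and at $Y_i$ for even $j$. So the $|Z|^{n-1}$ are uniformly integrable, and the limit of the block is a chain.

Follow this chain forward from $X$ if $j$ is odd, and backward from $Y$ if $j$ is even. Put $I=(-\infty,0)$ for odd $j$ and $I=(-\infty,0]$ for even $j$. The starting law has exactly one point in $I$. We show inductively that its restriction to $I$ never changes, and that all $j$-steps are zero. This will prove \eqref{eq-claim}.

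A $j$-step is zero by \eqref{eq-frozen} and Lemma \ref{le-support}. An $n$-step $\xi$ occurs only if $d=1$, and the single point is then $-1$. The $C^2$ function $\xi^{[n]}$ attains its minimum $0$ at $0$. By \eqref{eq-left},
\[
 \int x_-^{n-1}\dd\xi=\int x_-^{n-2}\dd\xi=0\le(-1)^n\int x_-^{n-3}\dd\xi.
\]
Thus $(-1)^n\int x_-^{n-3}(1-x_-)^2\dd\xi\ge0$. So the next law in our direction also charges only $-1$ in $(-\infty,0)$, and by the last display it has the same mass there. If $n$ is even, we further have
\[
 0\le(n-1)!\,\xi^{[n]}(t)=t^{n-1}\big(\xi(\{0\})+o(1)\big),\qquad t\downarrow0.
\]
Hence no atom appears at $0$ as we move backward. This completes the induction.
\end{proof}

Let $n\ge4$. If $m\le n-3$, Theorem \ref{th-types} with $j=m+1$ rules out the conjectured type $(m+1,\ldots,n)$, even for smooth positive densities. If $m=n-2$, that type fails for the pair with $d=0$ above, because \eqref{eq-frozen} and Lemma \ref{le-support} force the first step to be zero.

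\section{Separation theorem on a bounded interval}\label{sect-4}

In this section all variables, including the members of a chain, take values in $[0,1]$. Call a signed measure $\theta$ on $[0,1]$ \emph{admissible} if
\[
 m_0(\theta)=0,\qquad m_k(\theta)\ge0\quad(1\le k<n),\qquad \theta^{[n]}\ge0\ \text{on }[0,1].
\]
Write $X\preceq Y$ if $\sigma$ is admissible. After the reflection $x\mapsto1-x$, this is $n$-th degree stochastic dominance with reference interval $[0,1]$ \citep{Jea80,WW25}. Define
\[
 J(\theta)=\max\{k:1\le k\le n-2,\ m_k(\theta)>0=m_{k+1}(\theta)\},
\]
with $\max\emptyset=0$. With $W_1$ the Wasserstein distance, put
\[
 \Delta_N=\inf\{W_1(Z,Y):\text{a chain of $N$ steps in $[0,1]$ leads from $X$ to $Z$}\}.
\]
Every step on $[0,1]$ is admissible by \eqref{eq-up} and \eqref{eq-peano}. So $\Delta_N\to0$ is possible only if $X\preceq Y$.

\begin{theorem}\label{th-rate}
Let $n\ge2$, $X\preceq Y$ and $J=J(\sigma)$. The following hold for all $N\ge1$, with constants depending on $n$ and the pair.
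\begin{itemize}
\item[\rm(1)] If $J\ge1$, then $cN^{-1/J}\le\Delta_N\le CN^{-1/J}$.
\item[\rm(2)] If $J=0$, then $\Delta_N\le Ce^{-cN}$.
\item[\rm(3)] If $n\le3$, then $J=0$. If $n\ge4$, the possible values of $J$ are exactly $0,\ldots,n-3$, and some pair with $J=0$ has $\Delta_N\ge e^{-CN}$.
\end{itemize}
\end{theorem}

For instance, Example \ref{ex-none} has $\Delta_N\asymp1/N$.

For the upper bounds we carry out the steps of low degree near $0$, where $X$ and $Y$ may have no mass. The first lemma finds a law between them that does have mass there. We shall use the identity
\begin{equation}\label{eq-jet}
 (\theta^{[n]})^{(i)}(0)=\frac{(-1)^i\,m_{n-1-i}(\theta)}{(n-1-i)!},\qquad 0\le i\le n-2,
\end{equation}
which holds for every signed measure $\theta$ on $[0,1]$.

\begin{lemma}\label{le-centre}
Suppose that $X\preceq Y$ but not $X\le_nY$. There are $b\in(0,1)$ and a law $\rho\ge c(\delta_0+\lambda_{[0,b]})$ on $[0,1]$ such that $\rho-\mu$ and $\nu-\rho$ are admissible and $J(\rho-\mu)=J(\nu-\rho)=J(\sigma)$.
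\end{lemma}

\begin{proof}
Let $r(t)$ be the least $i\le n-2$ with $D^{(i)}(t)\ne0$. Let $b^*$ be the first $t\ge0$ for which there is no such $i$. By \eqref{eq-jet}, $0<b^*\le1$. The zeros of $D$ in $[0,b^*)$ are isolated.

\emph{A counting rule.} For a nonzero polynomial $g$ of degree less than $n$, let $v_g(t)$ be the number of sign changes in $g(t),g'(t),\ldots,g^{(n-1)}(t)$, ignoring zeros. The Budan--Fourier theorem says that $v_g$ is decreasing and right-continuous, and drops by at least $z$ at a zero of order $z$. Now let $g$ be piecewise polynomial with nonzero pieces. Suppose that at $t$ its left piece has a zero of order at least $z$, and that only the last $l$ of the $n$ entries can jump. Then
\begin{equation}\label{eq-count}
 v_g(t-)\ge z,\qquad v_g(t+)\le v_g(t-)+l-z.
\end{equation}

\emph{Choice of $b$.} Let $\Sigma=\operatorname{supp}\sigma\cap(0,b^*)$. We choose $b\in(0,b^*)$ according to three cases.
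\begin{itemize}
\item[(a)] $\Sigma$ is finite. Then $D(t)=c(b^*-t)^{n-1}$ on an interval ending at $b^*$. Take $b$ inside it, so that $v_D(b-)=n-1$.
\item[(b)] $\Sigma\cap(0,t)$ is infinite for some $t<b^*$. Take $b$ such that some interval $(b',b)$ without zeros of $D$ contains infinitely many points of $\Sigma$.
\item[(c)] $\Sigma$ consists of atoms $x_1<x_2<\cdots$ tending to $b^*$. Put $R(t)=\sum_{0<z<t}r(z)$. By \eqref{eq-count} for $D$, we have $R(x_K)\le n+K$ for all $K$. So there is a least $K$ with $2K>n+R(x_K)$. Take $b=x_K$.
\end{itemize}

Let $\mathcal S\subset C^1[0,b]$ be the finite-dimensional space spanned by
\[
 x^k\quad(0\le k<n,\ m_k(\sigma)=0),\qquad (x-z)_+^{n-1-i}\quad(0<z<b,\ 0\le i<r(z)).
\]
We claim that $\int_{[0,b]}S\dd|\sigma|>0$ for every nonzero $S\in\mathcal S$ with $S\ge0$.

\emph{Proof of the claim.} Suppose that the integral vanishes. The zeros of $D$ divide $[0,b]$ into intervals on which $S$ is a polynomial. Let $[a,a']$ be a maximal run of these intervals on which the polynomials are nonzero. Since $S$ vanishes on $\Sigma\cap(a,a')$, this set is finite. So $D$ is piecewise polynomial on $(a,a')$, and we can put $v=v_S+v_D$ there.

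At $a+$, the two sequences of derivatives have together at most $n$ nonzero entries, because
\[
 S^{(k)}(a+)\,D^{(n-1-k)}(a+)=0,\qquad 0\le k<n.
\]
If $a>0$, this holds because $S$ vanishes just left of $a$ and only its last $r(a)$ entries can jump. If $a=0$, it follows from \eqref{eq-jet} for $k\ge1$, and from $S(0)\,\sigma(\{0\})=0$ for $k=0$. Neither sequence is zero, so $v(a+)\le n-2$.

Let $t\in(a,a')$, and put $\iota=1$ if $t\in\Sigma$ and $\iota=0$ otherwise. If $\iota=1$, the nonnegative $C^1$ function $S$ has a double zero at $t$. By \eqref{eq-count},
\begin{equation}\label{eq-two}
 v_D(t+)\le v_D(t-)+\iota-r(t),\qquad v_S(t+)\le v_S(t-)+r(t)-2\iota.
\end{equation}
Hence $v$ is decreasing, and $v(a'-)\le n-2$. If $a'<b$, the left pieces of $S$ and $D$ vanish at $a'$ to orders at least $n-r(a')$ and $r(a')$. This would give $v(a'-)\ge n$. Therefore $a'=b$.

In case (a), this contradicts $v_D(b-)=n-1$. In case (b), the last piece of $S$ would be a nonzero polynomial with infinitely many zeros. In case (c), $S(b)=0$, so $v_S(b-)\ge1$. But if $a=0$, \eqref{eq-two} gives
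\[
 v_S(b-)\le n-1+R(b)-2(K-1)\le0.
\]
If $a>0$, let $K'$ be the number of $x_i\le a$. The minimality of $K$ gives $2K'\le n+R(a)$, and hence $2(K-K')>R(b)-R(a)$. Since $v_S(a+)\le r(a)-1$, we again get
\[
 v_S(b-)\le R(b)-R(a)-1-2(K-K'-1)\le0.
\]
This proves the claim.

\emph{Construction of $\rho$.} By the claim and compactness, there is $c>0$ such that
\[
 S\longmapsto\int_{[0,b]}S\dd|\sigma|-c\int S\dd(\delta_0+\lambda_{[0,b]})
\]
is nonnegative on the nonnegative members of $\mathcal S$. As $\mathcal S$ contains the constants, the M.~Riesz extension theorem represents this functional by a positive measure $\pi$ on $[0,b]$. Thus
\[
 \beta=\pi+c(\delta_0+\lambda_{[0,b]})-\mathbf 1_{[0,b]}|\sigma|
\]
annihilates $\mathcal S$. The function $\beta^{[n]}$ vanishes on $[b,1]$, and it vanishes to order at least $r(z)$ at each $z\in[0,b]$. Hence $|\beta^{[n]}|\le CD$ on $[0,1]$. Also $|m_k(\beta)|\le Cm_k(\sigma)$ for $0\le k<n$. Since $|\sigma|\le\mu+\nu$, the measure $\rho=(\mu+\nu)/2+\kappa\beta$ has the required properties for small $\kappa>0$.
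\end{proof}

Next we split a smoothed admissible measure into steps of controlled size. For a law $\alpha$ on $[0,1]$, let $\alpha\circ\theta$ be the image of $\alpha\otimes\theta$ under $(u,x)\mapsto u+(1-u)x$. This map is increasing and affine in each variable, and its values lie in $[x,1]$. Fix a smooth probability density $\varphi$ on $\R$, supported in $[1,3/2]$, with mean $5/4$. Put
\[
 \varphi_s(u)=s^{-1}\varphi(u/s),\qquad \omega_s=s^{-1}\lambda_{[0,3s/2]}+\lambda_{[0,b]}.
\]

\begin{lemma}\label{le-split}
Let $\theta$ be admissible, $J=J(\theta)$ and $b\in(0,1)$. For $0<s\le b/3$ there are $k$-steps $\theta_k$ on $[0,1]$ such that
\[
 \varphi_s\circ\theta=\sum_{k=1}^n\theta_k,\qquad \sum_{k<n}|\theta_k|\le Cs^{-J}\omega_s,
\]
where $C$ does not depend on $s$.
\end{lemma}

\begin{proof}
We first find finite positive measures $\pi_k$ on $[0,1]$ such that, for smooth $f$,
\begin{gather}
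 \int f\dd\theta=\sum_{k=1}^n\int f^{(k)}\dd\pi_k,\label{eq-dec}\\
 \int f^{(k)}\dd\pi_k=\sum_{i=0}^Ja_{ki}f^{(i)}(0)+\int_0^{b/2}fg_k\dd x\qquad(k<n),\label{eq-form}
\end{gather}
with constants $a_{ki}$ and bounded functions $g_k$. Let $l\in\{0,\ldots,n-1\}$ be the largest index with $m_l(\theta)=0$. Then $J\le l$, and $m_k(\theta)=0$ for $J<k\le l$. If $l=n-1$, we simply use Taylor's formula
\begin{equation}\label{eq-taylor}
 \int f\dd\theta=\sum_{k=1}^{n-1}\frac{m_k(\theta)}{k!}f^{(k)}(0)+\int_0^1f^{(n)}\theta^{[n]}\dd t.
\end{equation}

Suppose $l<n-1$. For small $h>0$, put
\[
 \theta'=\theta-\sum_{l<k\le n-2}c_k(-1)^k\varphi_h^{(k)}(x)\dd x,
\]
where the $c_k$ are chosen so that $m_k(\theta')=0$ for $l<k\le n-2$. This system is triangular, and $c_k\to m_k(\theta)/k!>0$ as $h\to0$. For these $k$, we take $\pi_k$ with density $c_k\varphi_h$.

The function $H=(\theta')^{[n]}$ differs from $\theta^{[n]}$ by $O(h)$ on $[0,3h/2]$, and equals it further right. Since $\theta^{[n]}(0)>0$, we may fix $h\le b/3$ so that all $c_k>0$, $H\ge0$ on $[0,1]$ and $H(0)>0$. With $d=n-1-J$, \eqref{eq-jet} gives $H(t)=H(0)+O(t^d)$. Hence, for small $h'\le b/2$,
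\[
 G(t):=H(0)\big(1-(t/h')^d\big)_+^n\le H(t),\qquad 0\le t\le1.
\]
Formula \eqref{eq-taylor} for $\theta'$ and one integration by parts give
\[
 \int f\dd\theta'=\sum_{k=1}^J\frac{m_k(\theta)}{k!}f^{(k)}(0)+\int_0^1f^{(n-1)}(-G')\dd t+\int_0^1f^{(n)}(H-G)\dd t.
\]
This yields \eqref{eq-dec}. To check \eqref{eq-form} for the middle term, integrate it by parts $n-1$ times. The boundary terms are $\pm G^{(i)}(0)f^{(n-1-i)}(0)$ for $1\le i\le n-1$, and those with $i<d$ vanish. For the other terms, \eqref{eq-form} is immediate.

Now apply \eqref{eq-dec} to $\tilde f(x)=\int f(u+(1-u)x)\varphi_s(u)\dd u$. Let $\theta_k$ be the functional $f\mapsto\int\tilde f^{(k)}\dd\pi_k$. We have
\[
 \tilde f^{(i)}(0)=(-1)^i\int f(u)\big((1-u)^i\varphi_s(u)\big)^{(i)}\dd u.
\]
By \eqref{eq-form}, each $\theta_k$ with $k<n$ is therefore given by a density. It is the sum of a function of size $O(s^{-J-1})$ on $[s,3s/2]$ and a uniformly bounded function on $[0,b]$. Then $\theta_n=\varphi_s\circ\theta-\sum_{k<n}\theta_k$ is a measure too. Finally, $f^{(k)}\ge0$ implies $\tilde f^{(k)}\ge0$, and hence $\int f\dd\theta_k\ge0$. So $\theta_k$ is a $k$-step.
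\end{proof}

\begin{proof}[Proof of Theorem \ref{th-rate}]
\emph{Upper bounds.} We may assume that $X\le_nY$ fails. Then $\E X<1$, and Lemma \ref{le-centre} provides $\rho$ and $b$.

We use an elementary splitting argument. Let $\alpha,\alpha',\pi$ be positive measures such that $\alpha+\pi$ is a law. Suppose that $\alpha'-\alpha=\sum_{k=1}^n\theta_k$ with $k$-steps $\theta_k$, and that $\sum_{k<n}|\theta_k|\le M\pi$ for an integer $M\geq1$. Add $\theta_1/M,\ldots,\theta_n/M$ cyclically to $\alpha+\pi$. Each full cycle ends at $\pi$ plus a convex combination of $\alpha$ and $\alpha'$. Within a cycle, $\pi$ keeps the measure positive. So $nM$ steps lead from $\alpha+\pi$ to $\alpha'+\pi$.

Let $\psi$ be the mixture of the uniform law on $[0,3/2]$, with weight $1/3$, and $\delta_{3/2}$, with weight $2/3$. Let $\psi_s$ be its image under $u\mapsto su$. We have $\varphi\le_2\frac13\delta_{3/4}+\frac23\delta_{3/2}\le_2\psi$ and $\psi_s\le_1\varphi_{3s/2}$. Since $\rho\ge c(\delta_0+\lambda_{[0,b]})$, we also have
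\begin{equation}\label{eq-buffer}
 \psi_s\circ\rho\ge c\,\omega_s,\qquad 0<s\le b/3.
\end{equation}
Indeed, the atom of $\rho$ covers $[0,3s/2]$, and its Lebesgue part covers $[3s/2,b]$.

Put $s_i=2^{-L}(3/2)^i$, where $L$ is so large that $s_{L+1}\le b/3$. Split $\mu$ into $L+1$ copies with weights $2^{-1},\ldots,2^{-L}$ and $2^{-L}$. We move one copy at a time. First spread copy $L+1$ onto $\{0,1\}$ by a $2$-step. Then replace its atom at $0$ with a multiple of $\omega_{s_{L+1}}$ by a $1$-step. Next, for $i=L,\ldots,1$, move copy $i$ along
\[
 \mu\ \le_1\ \varphi_{s_i}\circ\mu\ \rightsquigarrow\ \varphi_{s_i}\circ\rho\ \le_2\ \psi_{s_i}\circ\rho.
\]
Finally, for $i=1,\ldots,L$, move copy $i$ along
\[
 \psi_{s_i}\circ\rho\ \le_1\ \varphi_{s_{i+1}}\circ\rho\ \rightsquigarrow\ \varphi_{s_{i+1}}\circ\nu.
\]

Whenever copy $i$ moves, the weighted copy $i+1$ is at least $c\,2^{-i}\omega_{s_{i+1}}$. This holds by \eqref{eq-buffer} for $i<L$, and by construction for $i=L$. Also $\omega_{s_i}\le\frac32\omega_{s_{i+1}}$. Apply Lemma \ref{le-split} to $\rho-\mu$ and $\nu-\rho$, and let $\pi$ be the sum of the resting copies. The splitting argument realizes each arrow $\rightsquigarrow$ in at most $Cs_i^{-J}$ steps, with $C$ independent of $i$ and $L$.

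The total number of steps is thus $O(2^{LJ})$ if $J\ge1$, and $O(L)$ if $J=0$. The distance from the final law to $\nu$ is at most
\[
 2^{-L}+\sum_{i=1}^L2^{-i}\cdot\tfrac32s_{i+1}\le C2^{-L}.
\]
This proves both upper bounds.

\emph{Lower bound in (1).} Consider a chain of $N$ steps ending at distance $\varepsilon$ from $Y$, and let $0<s\le1$. A step $\xi$ of degree $k\le J$ satisfies $0\le\xi^{[k]}(t)\le t^{k-1}/(k-1)!$ on $[0,1]$, by \eqref{eq-left}. Split the integral
\[
 m_J(\xi)=\frac{J!}{(J-k)!}\int_0^1t^{J-k}\xi^{[k]}(t)\dd t
\]
at $s$. This gives
\[
 m_J(\xi)\le\binom{J-1}{k-1}s^J+\frac{m_{J+1}(\xi)}s\le(2s)^J+\frac{m_{J+1}(\xi)}s.
\]
The final bound also holds for $k>J$, since then $m_J(\xi)=0\le m_{J+1}(\xi)$. Summing over the chain and using $m_{J+1}(\sigma)=0$, we obtain
\[
 m_J(\sigma)-J\varepsilon\le N(2s)^J+(J+1)\varepsilon/s.
\]
Choose $s$ with $N(2s)^J=m_J(\sigma)/2$. Then $\varepsilon\ge s\,m_J(\sigma)/(4J+2)=cN^{-1/J}$.

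\emph{Proof of (3).} If $J=n-2\ge1$, then \eqref{eq-jet} gives $D(0)=0>D'(0)$, which is impossible. For $1\le J\le n-3$, apply Lemma \ref{le-real} with $Q(t)=1+(-t)^{n-1-J}$. By \eqref{eq-jet}, the pair has $m_J(\sigma)>0$ and $m_{n-1}(\sigma)>0$, and its other moment differences of order less than $n$ vanish. So this value of $J$ occurs.

Now let $n\ge4$ and take $Q(t)=(t-1/4)^2$. Then $X,Y\in[1/2,1]$ and $D(1/4)=0$. The moment differences of orders $n-3,n-2,n-1$ are positive and the lower ones vanish, so $J=0$. Consider a chain of $N$ steps ending at distance $\varepsilon$ from $Y$. Each step $\xi$ has $\xi^{[n]}(1/4)\le\varepsilon$. If its degree is $k<n$, then \eqref{eq-up} gives $\int_{1/3}^1\xi^{[k]}\dd t\le C\varepsilon$.

Choose $g$ smooth and positive on $[0,1/2)$, equal to $1$ on $[0,1/3]$, and equal to $(1/2-x)_+^{n-1}$ on $[2/5,1]$. By \eqref{eq-peano}, every step of degree less than $n$ satisfies
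\begin{equation}\label{eq-small}
 \Big|\int g\dd\xi\Big|+\Big|\int x^{n-3}(1-g)\dd\xi\Big|\le C\varepsilon.
\end{equation}
Put $\Phi(Z)=\E(1/2-Z)_+^{n-1}$, so that $c\,\Phi(Z)\le\E g(Z)\le C\Phi(Z)$. By \eqref{eq-small}, such a step changes $\Phi+\varepsilon$ by at most a constant factor. By \eqref{eq-left}, an $n$-step decreases $\Phi$ if $n$ is odd, and increases it if $n$ is even.

At both ends of the chain, $\Phi\le C\varepsilon$. Follow the chain forward for odd $n$ and backward for even $n$. We get $\Phi\le C^N\varepsilon$ throughout. By \eqref{eq-small}, each step then changes the $(n-3)$-th moment by at most $C^N\varepsilon$, after enlarging $C$. Hence
\[
 0<m_{n-3}(\sigma)\le(n+NC^N)\,\varepsilon,
\]
which gives the exponential lower bound.
\end{proof}

\section{Discussion}\label{sect-5}

On the real line, three steps join an ordered pair under \eqref{eq-supp}, and five suffice whenever any finite number does. On $[0,1]$, a pair with $J\ge1$ admits no finite chain, and reaching accuracy $\varepsilon$ takes a number of steps of order $\varepsilon^{-J}$. By Corollary \ref{co-eps}, the same pair needs only three steps for that accuracy once the intermediate variables may leave the interval. So for $n\ge4$, the reference interval affects how a comparison decomposes, as well as which pairs are comparable.

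Some questions remain open. We have not shown that five is the best number in Corollary \ref{co-five}. When $J=0$, the exponential rate is sharp for the class of such pairs, but individual pairs may admit a finite chain, and we have not characterized those. Finally, the constants in Theorem \ref{th-rate} depend on the pair. We expect that the worst exponent also holds uniformly.

\begin{conjecture}
For each $n\ge4$ there is $C_n$ such that $\Delta_N\le C_nN^{-1/(n-3)}$ for all $N\ge1$ and all pairs $X\preceq Y$ on $[0,1]$.
\end{conjecture}

\end{document}
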